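\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times,fullpage,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}(\mathbb{R}^n)}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\def\tsp{{\sf T}}

\title{On a short proof of the worst-case rate of the gradient method\\
with exact line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk, Glineur and Taylor showed that, on an $L$-smooth, $\mu$-strongly convex function, each
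gradient step with exact line search multiplies the optimality gap by at most $\rho^2$, where
$\rho=(L-\mu)/(L+\mu)$. Their proof and its later simplifications combine interpolation inequalities
with weights obtained from a semidefinite program. We give a proof that needs no interpolation
inequalities, no weights and no completion of squares. The gradient step of length $2/(L+\mu)$ shrinks
distances by $\rho$, and hence shrinks gradients by $\rho$. One minimization over a sublevel set turns
these two factors into the factor $\rho^2$ for function values. The known sharp bounds for noisy search
directions and for the proximal gradient method follow with little extra work.
\end{abstract}

\section{Introduction}

Steepest descent goes back to Cauchy, and its rate of convergence on quadratic functions is a classical
consequence of the Kantorovich inequality. That the same rate holds for all smooth strongly convex
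functions was proved only in 2016, with the help of a computer \cite{dKGT}. The purpose of this note is
to derive that result from first-year calculus and convexity. We work with the following functions.

\begin{definition}\label{def:class}
Let $0<\mu\le L$. The class $\F$ consists of the continuously differentiable functions $f:\R^n\to\R$
such that, in the Euclidean norm,
\begin{enumerate}
\item $f-\frac{\mu}{2}\norm{\cdot}^2$ is convex;
\item $\norm{\nabla f(\x)-\nabla f(\y)}\le L\norm{\x-\y}$ for all $\x,\y\in\R^n$.
\end{enumerate}
\end{definition}

Such a function has compact sublevel sets and exactly one stationary point $\x_*$, which is its
minimizer. We write $f_*=f(\x_*)$. The method under study is the following.

\begin{center}
\fbox{\parbox{0.7\textwidth}{\small
\textbf{Gradient method with exact line search}\\[0.15cm]
Given $f\in\F$ and $\x_0\in\R^n$, for $i=0,1,\ldots$ let $\x_{i+1}$ minimize $f$ over the set
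$\{\x_i-\alpha\nabla f(\x_i):\alpha\in\R\}$.}}
\end{center}

The result to be proved is Theorem 1.2 of \cite{dKGT}.

\begin{theorem}[de Klerk, Glineur and Taylor]\label{th:main}
For every $f\in\F$ and $\x_0\in\R^n$, the iterates of the gradient method with exact line search satisfy
\begin{equation}\label{eq:bound}
f(\x_{i+1})-f_*\le\left(\frac{L-\mu}{L+\mu}\right)^2\bigl(f(\x_i)-f_*\bigr),\qquad i=0,1,\ldots
\end{equation}
\end{theorem}

A standard example shows that the constant cannot be lowered; see \cite[p.~69]{bertsekas} and
\cite[Example 1.3]{dKGT}.

\begin{example}
Take $f(\x)=\frac12(\mu x_1^2+Lx_2^2)$ and $\x_0=(1/\mu,1/L)^\tsp$. The gradient at $\x_0$ is
$(1,1)^\tsp$, the exact step length is $2/(L+\mu)$, and
$\x_1=\frac{L-\mu}{L+\mu}(1/\mu,-1/L)^\tsp$. So \eqref{eq:bound} is an equality for $i=0$. Since $\x_1$
is a scaled reflection of $\x_0$, the same happens at every later step. \qed
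\end{example}

The proof in \cite{dKGT} uses the performance estimation technique of Drori and Teboulle \cite{DT}.
It starts from the interpolation inequality \cite{THG17}, which for $\mu<L$ reads
\begin{equation}\label{eq:interp}
f(\x)\ge f(\y)+\nabla f(\y)^\tsp(\x-\y)+\frac{\mu}{2}\norm{\x-\y}^2
+\frac{\norm{\nabla f(\x)-\nabla f(\y)-\mu(\x-\y)}^2}{2(L-\mu)} .
\end{equation}
Three instances of \eqref{eq:interp} and two line search conditions are added with weights inferred from
numerical solutions, and the remainder is identified as a sum of two squares. It is also noted in
\cite[\S4.1]{dKGT} that the fixed step length $2/(L+\mu)$ achieves the same rate. Taylor, Hendrickx and
Glineur \cite[Theorem 3.3]{THG18} extended this to other step lengths and to the proximal gradient
method. They remark that function values are much harder to handle than distances or gradient norms, and
that a simpler proof might exist. Uschmajew and Vandereycken \cite{UV} give elementary proofs of several
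related bounds, but take the fixed-step bound as their starting point.

The simplest earlier proof that we know of is due to Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and
Taylor \cite[Theorem 1]{BT}. It proves the fixed-step bound from three weighted instances of
\eqref{eq:interp} and an identity whose remainder is a single square. (Huang and Qi \cite{HQ} have also
announced an analytic treatment, through a family of step length rules; we have not been able to consult
their proofs.)

Our proof uses neither \eqref{eq:interp} nor any such identity. Its only input, apart from convexity, is
the textbook Lipschitz constant of a gradient step, which we prove in Section~\ref{sec:background}. The
usual passage from that constant to function values loses a factor $L/\mu$; see
\cite[Eq.~(3)]{THG18}. We avoid the loss by comparing the \emph{slopes} of the objective before and
after the step. That an inequality between slopes yields an inequality between functions is the
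comparison principle of Daniilidis and Salas \cite[Proposition 2.3]{DS}, and the case we need is proved
in a few lines in Section~\ref{sec:proof}. What appears to be new is the observation that
Theorem~\ref{th:main} is an instance of this principle.

\section{Background results}\label{sec:background}

Fix $f\in\F$ and a step length $\gamma>0$, and put
\[
T\x=\x-\gamma\nabla f(\x),\qquad \rho=\max\{|1-\gamma\mu|,\,|1-\gamma L|\}.
\]
For $\gamma=2/(L+\mu)$ we have $\rho=(L-\mu)/(L+\mu)$. The following two properties of the (nonlinear)
map $T$ are well known; see for instance \cite[\S1.4]{polyak} and \cite[\S3.3]{THG18}.

\begin{lemma}\label{lem:T}
For all $\x,\y\in\R^n$,
\[
\norm{T\x-T\y}\le\rho\norm{\x-\y}\qquad\text{and}\qquad
\norm{\nabla f(T\x)}\le\rho\norm{\nabla f(\x)}.
\]
\end{lemma}

\begin{proof}
If $f$ is twice continuously differentiable, the Jacobian $I-\gamma\nabla^2f$ of $T$ is symmetric with
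eigenvalues in $[1-\gamma L,1-\gamma\mu]\subseteq[-\rho,\rho]$, which gives the first inequality. In
general, apply this to $f_\delta(\x)=\int f(\x-\delta\uu)\varphi(\uu)\,d\uu$, where $\varphi$ is a smooth
probability density with compact support. The function $f_\delta$ is smooth, it lies in $\F$ because it
is an average of translates of $f$, and $\nabla f_\delta\to\nabla f$ pointwise as $\delta\downarrow0$.

The second inequality is the first with $\y=T\x$, because $\x-T\x=\gamma\nabla f(\x)$ and
$T\x-T\y=\gamma\nabla f(T\x)$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Exact line search does at least as well as the step length $\gamma=2/(L+\mu)$. It is therefore enough to
show, for an arbitrary $\x_0$, that
\begin{equation}\label{eq:fixed}
f(T\x_0)-f_*\le\rho^2\bigl(f(\x_0)-f_*\bigr).
\end{equation}
By convexity, the Cauchy--Schwarz inequality and Lemma~\ref{lem:T}, all $\x,\y\in\R^n$ satisfy
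\begin{equation}\label{eq:key}
f(T\x)-f(T\y)\le\nabla f(T\x)^\tsp(T\x-T\y)\le\rho^2\norm{\nabla f(\x)}\norm{\x-\y}.
\end{equation}

Fix $c>\rho^2$, and let $\z$ minimize the continuous function
\[
\Phi(\x)=c\bigl(f(\x)-f_*\bigr)-\bigl(f(T\x)-f_*\bigr)
\]
over the compact set $K=\{\x:f(\x)\le f(\x_0)\}$. Suppose that $\g=\nabla f(\z)$ is nonzero, and let
$\y=\z-t\g$ with $t\downarrow0$. The definition of the gradient and \eqref{eq:key} give, respectively,
\[
f(\z)-f(\y)=t\norm{\g}^2+o(t)\qquad\text{and}\qquad f(T\z)-f(T\y)\le\rho^2t\norm{\g}^2 .
\]
For small $t>0$ it follows that $\y\in K$ and
$\Phi(\z)-\Phi(\y)\ge(c-\rho^2)t\norm{\g}^2+o(t)>0$, contrary to the choice of $\z$.

Hence $\z=\x_*$. As $T\x_*=\x_*$, we obtain $\Phi(\x_0)\ge\Phi(\x_*)=0$. Letting $c\downarrow\rho^2$
gives \eqref{eq:fixed}. \qed

\subsection{Remarks on the proof of Theorem \ref{th:main}}

\begin{itemize}
\item
The argument explains the exponent in $\rho^2$. A change in function value is, to first order, a gradient
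times a displacement, and $T$ shrinks each of the two by $\rho$. Thus \eqref{eq:key} says that $f\circ T$
can nowhere descend faster than $\rho^2f$ does along its negative gradient. Both functions are then
followed down to $\x_*$.

\item
The proof of \eqref{eq:fixed} is valid for every $\gamma>0$ and includes the case $\mu=L$. It needs no
distinction between short and long steps.

\item
The analysis in \cite{dKGT} applies to any point $\x_1$ for which
$\nabla f(\x_1)^\tsp(T\x_0-\x_1)\ge0$, where $\gamma=2/(L+\mu)$. So does ours, since this condition and
convexity imply $f(\x_1)\le f(T\x_0)$. We do not, however, recover the explicit squared remainder terms
of \cite{dKGT,BT}.

\item
The second and third paragraphs of the proof follow the plan of \cite[\S2]{DS}: make the slope
inequality strict, and find a nearby point that lowers both $f$ and $\Phi$. In \cite{DS} this step is
iterated transfinitely in a metric space. Here it is applied once, at a minimizer. In a different
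setting, Caputo and Salez \cite{CS} also pass from Lipschitz contraction to contraction of a functional,
namely entropy, by examining an extremizer.
\end{itemize}

\section{Extension to noisy search directions}

Let $0\le\varepsilon<1$. In the noisy method of \cite[\S5]{dKGT}, the point $\x_{i+1}$ minimizes $f$ over
$\{\x_i+\alpha\dd_i:\alpha\in\R\}$, where $\dd_i$ is any vector such that
\[
\norm{\dd_i+\nabla f(\x_i)}\le\varepsilon\norm{\nabla f(\x_i)}.
\]
The second theorem of \cite{dKGT} reduces to the first by a linear change of variables. This reduction is
due to Uschmajew and Vandereycken \cite[Theorem 2.1 and Lemma 4.1]{UV}. We include it so that both
theorems are proved here in full.

\begin{theorem}[{\cite[Theorem 5.1]{dKGT}}]
Let $f\in\F$, $\mu_\varepsilon=(1-\varepsilon)\mu$ and $L_\varepsilon=(1+\varepsilon)L$. The iterates of
the noisy method satisfy
\[
f(\x_{i+1})-f_*\le\left(\frac{L_\varepsilon-\mu_\varepsilon}{L_\varepsilon+\mu_\varepsilon}\right)^2
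\bigl(f(\x_i)-f_*\bigr),\qquad i=0,1,\ldots
\]
\end{theorem}

\begin{proof}
Put $\g=\nabla f(\x_i)$ and $\e=-\dd_i-\g$. If $\e=\mathbf 0$, let $M=I$. Otherwise $\g\ne\mathbf 0$, and
we let $M=I+(\norm{\e}/\norm{\g})H$, where $H$ is a symmetric orthogonal matrix (a reflection or the
identity) sending $\g/\norm{\g}$ to $\e/\norm{\e}$. In both cases $M$ is symmetric, its eigenvalues lie in
$[1-\varepsilon,1+\varepsilon]$, and $M\g=-\dd_i$.

The function $\tilde f(\uu)=f(M^{1/2}\uu)$ therefore belongs to
$\mathcal F_{\mu_\varepsilon,L_\varepsilon}(\R^n)$, and its minimum is $f_*$. At $\uu_i=M^{-1/2}\x_i$ its
gradient is $M^{1/2}\g$, so that
\[
\tilde f\bigl(\uu_i-\alpha\nabla\tilde f(\uu_i)\bigr)=f(\x_i+\alpha\dd_i)\qquad\text{for all }\alpha\in\R.
\]
Now apply Theorem~\ref{th:main} to $\tilde f$.
\end{proof}

\section{Extension to the proximal gradient method}

Let $f\in\F$, let $\psi:\R^n\to\R\cup\{+\infty\}$ be closed, proper and convex, and let $F=f+\psi$, with
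minimum value $F_*$. With $\gamma$, $T$ and $\rho$ as in Section~\ref{sec:background}, the proximal
gradient step is
\[
P\x=\operatorname*{argmin}_{\y\in\R^n}\Bigl\{\psi(\y)+\frac{1}{2\gamma}\norm{\y-T\x}^2\Bigr\}.
\]
The argument of Section~\ref{sec:proof} also proves the sharp bound for this step.

\begin{theorem}[{\cite[Theorem 3.3]{THG18}}]
If $F(\x_0)<\infty$, then $F(P\x_0)-F_*\le\rho^2\bigl(F(\x_0)-F_*\bigr)$.
\end{theorem}

\begin{proof}
Proximal maps are nonexpansive, so $P$ is $\rho$-Lipschitz by Lemma~\ref{lem:T}. The optimality condition
for $P\x$ says that $\s(\x)=(T\x-P\x)/\gamma$ is a subgradient of $\psi$ at $P\x$. Hence
\[
\vv(\x)=\nabla f(P\x)+\s(\x)=\frac{T\x-T(P\x)}{\gamma}
\]
is a subgradient of $F$ at $P\x$, and $\norm{\vv(\x)}\le\rho\norm{\x-P\x}/\gamma$. (This estimate appears
in \cite[Theorem 3.1]{ZZ}.) In place of \eqref{eq:key} we get
\begin{equation}\label{eq:keyprox}
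F(P\x)-F(P\y)\le\vv(\x)^\tsp(P\x-P\y)\le\frac{\rho^2}{\gamma}\norm{\x-P\x}\norm{\x-\y}.
\end{equation}
Using \eqref{eq:keyprox} in both orders shows that the finite function $F\circ P$ is continuous. For
$c>\rho^2$, the function $\Phi=c(F-F_*)-(F\circ P-F_*)$ is thus lower semicontinuous, and it has a
minimizer $\z$ on the compact set $K=\{\x:F(\x)\le F(\x_0)\}$.

Suppose that $\dd=P\z-\z$ is nonzero, and let $\y=\z+t\dd$ with $0<t\le1$. Convexity gives
$\psi(\y)-\psi(\z)\le t\bigl(\psi(P\z)-\psi(\z)\bigr)\le t\,\s(\z)^\tsp\dd$, and we have
$\nabla f(\z)+\s(\z)=-\dd/\gamma$. These two facts, and then \eqref{eq:keyprox}, yield
\[
F(\z)-F(\y)\ge\frac{t}{\gamma}\norm{\dd}^2+o(t)\qquad\text{and}\qquad
F(P\z)-F(P\y)\le\rho^2\,\frac{t}{\gamma}\norm{\dd}^2 .
\]
As before, $\y\in K$ and $\Phi(\y)<\Phi(\z)$ for small $t$, a contradiction. So $P\z=\z$ and
$\vv(\z)=\mathbf 0$, which means that $\z$ minimizes $F$. Therefore $\Phi(\x_0)\ge\Phi(\z)=0$, and we let
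$c\downarrow\rho^2$.
\end{proof}

\section{Concluding remarks}

The rates proved here were all known, and performance estimation deserves the credit for finding them.
The present proof shows why distances, gradient norms and function values contract at matching rates:
the last two statements are consequences of the first, once it is stated for arbitrary pairs of points.

A performance estimation certificate for one step refers only to $\x_0$, $\x_1$ and $\x_*$. Our argument
examines $f$ near an auxiliary point $\z$ that the method need never visit, and this freedom is what
removes the algebra. We do not know whether a similar comparison can simplify the analysis of methods
with momentum.

\end{document}
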